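\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathcal{L}}

\title{An Elementary Error Analysis of the Approximate\\ Primal-Dual Fixed-Point based Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Langevin algorithms sample non-smooth posterior distributions at the price of one convex subproblem per step. Cai, Li and Zhang proposed to stop each subproblem after a fixed number of primal-dual fixed-point iterations, and they bounded the resulting sampling error in total variation. Their proof rests on the Langevin diffusion, its spectral gap and the Girsanov formula. We prove the same bound, with the same constants and for the same range of parameters, without stochastic calculus and without a Poincar\'e or log-Sobolev inequality. These tools are replaced by Bessel's inequality and integration by parts. The argument also gives a sharper bound, whose burn-in time is logarithmic in the dimension.
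\end{abstract}

\section{Introduction}\label{sec:intro}

In Bayesian inverse problems, uncertainty is usually quantified by sampling the posterior distribution, and the unadjusted Langevin algorithm (ULA) is a standard way to do so. When the energy function is not differentiable, ULA can be run on its Moreau envelope \cite{Pereyra}. Every step then calls a proximity operator, which is seldom explicit. Cai, Li and Zhang \cite{CLZ} replace this operator by $K$ iterations of the primal-dual fixed-point (PDFP) method of \cite{CHZ}. Their main result \cite[Theorem 5.4]{CLZ} is an explicit bound on the total variation distance between the law of the $N$-th sample and the smoothed target.

The proof in \cite{CLZ} follows Dalalyan \cite{Dalalyan}. It bounds moments of the approximate chain, embeds the chain in a stochastic differential equation, compares that equation with the Langevin diffusion by the Girsanov formula, and applies the spectral gap of the diffusion. The other common route to such estimates \cite{VW} differentiates a relative entropy and needs a log-Sobolev inequality. Inexact proximal samplers have since been studied in \cite{EKS,GKMA,RDLP}, and sharper Wasserstein bounds for exact gradients appear in \cite{PW,XZ}. These works use other algorithms, metrics or error models, and we know of no later proof of the bound in \cite{CLZ}.

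The proof given here never introduces the diffusion. It has two ingredients. First, the approximate chain is compared with the exact proximal chain, and all expectations are taken under the latter. No moment of the approximate chain is then needed. Second, the exact chain is analyzed through one pointwise derivative bound, which follows from Bessel's inequality. After an integration by parts, its second-order term controls the step-size error and its first-order term controls the initial error. We quote only Pinsker's inequality and textbook facts from convex and real analysis.

Several of the ideas have earlier sources. The PDFP estimate (Lemma~\ref{lem:pdfp}) and its argument are from \cite{CHZ,CLZ}; we include the proof for completeness. Comparing inexact and exact dynamics in relative entropy is standard \cite{NRRV,RRT}. The telescoping gradient bound and the density comparison for the Gaussian start are as in \cite{Dalalyan}. The derivative bound (Lemma~\ref{lem:smooth}) is a discrete, second-order relative of the reverse local Poincar\'e inequality \cite[Section 4.7]{BGL}, and other regularization estimates for ULA are proved in \cite{AC,DM}. Summing one-step errors against propagated test functions is the weak error method \cite{PP,TT}. Of the two interpolations we use, the first appears in \cite{VW} and is combined with integration by parts in \cite{MFWB}. The second is the usual one in Stein's method \cite{Barbour}. What we add is the observation that Lemma~\ref{lem:smooth} and the identity \eqref{eq:defect} let these elementary steps replace the whole continuous-time analysis, with no loss in the constants.

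Section~\ref{sec:nonsmooth} fixes the notation and describes the exact proximal chain. Section~\ref{sec:pdfp} presents the approximate algorithm, Section~\ref{sec:conv} proves the error bound, and Section~\ref{sec:concl} concludes. Deferred computations are in Appendix~\ref{app}.

\section{Langevin algorithms for non-smooth distributions}\label{sec:nonsmooth}

The energy function is
\[
U(x)=f(x)+g(Bx),\qquad x\in\R^d .
\]
Here $f$ is $m$-strongly convex with $m>0$ and has an $M_2$-Lipschitz gradient, and $g:\R^{d'}\to\R$ is convex. The matrix $B\in\R^{d'\times d}$ is such that the smallest eigenvalue $\rho_{\min}(BB^T)$ is positive. We write $x^*$ for the minimizer of $U$.

\subsection{Definitions and standard facts}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\Law(X)$ for the law of $X$, and $\alpha(\varphi)=\int\varphi\,\mathrm d\alpha$. For probability measures $\alpha$ and $\beta$,
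\begin{equation}\label{eq:tv}
\|\alpha-\beta\|_{\TV}=\sup_A|\alpha(A)-\beta(A)|
=\tfrac12\sup\big\{|\alpha(\varphi)-\beta(\varphi)|:\ \varphi\text{ Lipschitz},\ |\varphi|\leqslant1\big\}.
\end{equation}
Pinsker's inequality states that $\|\alpha-\beta\|_{\TV}^2\leqslant\frac12\,\alpha(\log\frac{\mathrm d\alpha}{\mathrm d\beta})$. Derivatives of Lipschitz maps are understood almost everywhere, and they agree with the weak derivatives.

We use the following facts from convex analysis \cite{BC}. Let $G$ be proper, convex and lower semicontinuous, with conjugate $G^*$, and let $\prox_G(x)=\arg\min_y\{G(y)+\frac12|y-x|^2\}$.
\begin{itemize}
\item We have $\prox_G=(I+\partial G)^{-1}$ and $\partial G^*=(\partial G)^{-1}$. Also $\partial U(x)=\nabla f(x)+B^T\partial g(Bx)$.
\item Both $P=\prox_G$ and $P=I-\prox_G$ are firmly nonexpansive: $|Px-Py|^2\leqslant\langle Px-Py,x-y\rangle$.
\item If $G$ has an $L$-Lipschitz gradient, then $\nabla G/L$ is firmly nonexpansive.
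\item For $\rho>0$, the Moreau envelope $U_\rho(\theta)=\min_y\{U(y)+|y-\theta|^2/(2\rho)\}$ has gradient $(I-\prox_{\rho U})/\rho$.
\end{itemize}

\subsection{The proximal Langevin algorithm}

The target is $\pi_\rho\propto e^{-U_\rho}$. Fix a step size $\delta\in(0,\rho]$ and a number of steps $N\geqslant1$, and put
\[
l=N\delta,\qquad m_\rho=\frac{m}{1+\rho m},\qquad \kappa=\rho m_\rho\in(0,1),\qquad h=\frac\delta\rho\in(0,1],\qquad T=Nh .
\]
We work in the variable $x=(\theta-x^*)/\sqrt\rho$, which leaves total variation distances unchanged. The initial law $\mathcal N(x^*,\rho I)$ becomes $\nu=\mathcal N(0,I)$. The target becomes $\mu\propto e^{-V}$, where $V(x)=U_\rho(x^*+\sqrt\rho\,x)-U_\rho(x^*)$. Thus
\[
\nabla V(x)=x-p(x),\qquad p(x)=\frac{\prox_{\rho U}(x^*+\sqrt\rho\,x)-x^*}{\sqrt\rho},\qquad p(0)=0 .
\]
Since $I+\rho\,\partial U$ is $(1+\rho m)$-strongly monotone, $p$ is Lipschitz with constant $1/(1+\rho m)=1-\kappa$. Moreover $\nabla V$ is firmly nonexpansive. These two properties give
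\begin{equation}\label{eq:V}
\kappa|x|^2\leqslant\langle x,\nabla V(x)\rangle\leqslant|x|^2,\qquad
|\nabla V(x)|^2\leqslant\langle x,\nabla V(x)\rangle,\qquad
\|\nabla^2V\|_F\leqslant\sqrt d .
\end{equation}
In particular $\kappa|x|^2/2\leqslant V(x)\leqslant|x|^2/2$. For a Lipschitz vector field $W$, the field $We^{-V}$ and its first derivatives therefore have Gaussian decay. Its divergence integrates to zero, that is,
\begin{equation}\label{eq:ibp}
\mu(\langle\nabla V,W\rangle)=\mu(\Div W).
\end{equation}
Taking $W(x)=x$ gives $\mu(|x|^2)\leqslant d/\kappa$.

Let $\xi,\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors, independent of the initial state. The exact proximal ULA is the chain
\begin{equation}\label{eq:exact}
Z_0\sim\nu,\qquad Z_{n+1}=S_h(Z_n)+\sqrt{2h}\,\xi_n,\qquad S_t=I-t\nabla V .
\end{equation}
The map $S_h=(1-h)I+hp$ is Lipschitz with constant $1-\kappa h\leqslant e^{-\kappa h}$. The transition operator of the chain is
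\[
Q\psi=(H_{2h}\psi)\circ S_h,\qquad\text{where}\quad H_\tau\psi(x)=\E\,\psi(x+\sqrt\tau\,\xi).
\]
For bounded $\psi$ and $\tau>0$, the function $H_\tau\psi$ is smooth and $\partial_\tau H_\tau\psi=\frac12\Delta H_\tau\psi$. Its derivatives are bounded in $x$, locally uniformly in $\tau>0$. This justifies the differentiations under the integral sign below.

\section{The approximate PDFP based Langevin algorithm}\label{sec:pdfp}

The point $\prox_{\rho U}(\theta)$ minimizes $F_\theta+g\circ B$, where $F_\theta(x)=f(x)+|x-\theta|^2/(2\rho)$. Algorithm~\ref{alg}, which is Algorithm~5 of \cite{CLZ}, approximates it by $K\geqslant1$ PDFP iterations.

\begin{algorithm}[ht]
Choose $0<\lambda\leqslant1/\lambda_{\max}(BB^T)$ and $0<\gamma<2/(M_2+1/\rho)$. Draw $\theta_0\sim\mathcal N(x^*,\rho I)$.\\
\For{$n=0$ to $N-1$}{
$x_0=\theta_n$, $v_0=0$\\
\For{$k=0$ to $K-1$}{
$v_{k+1}=\prox_{\frac\lambda\gamma g^*}\Big(v_k+\frac\lambda\gamma B\big(x_k-\gamma\nabla F_{\theta_n}(x_k)-\gamma B^Tv_k\big)\Big)$\\
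$x_{k+1}=x_k-\gamma\nabla F_{\theta_n}(x_k)-\gamma B^Tv_{k+1}$
}
$\theta_{n+1}=\big(1-\frac\delta\rho\big)\theta_n+\frac\delta\rho x_K+\sqrt{2\delta}\,\xi_n$
}
\caption{ULA-PDFP}\label{alg}
\end{algorithm}

As in \cite{CLZ}, we assume that
\begin{equation}\label{eq:C}
\big|\prox_{\frac\lambda\gamma g^*}(v)\big|\leqslant C\qquad\text{for all }v\in\R^{d'},
\end{equation}
and we set
\[
\eta=\max\left(1-\Big(m+\frac1\rho\Big)^2\Big(\frac{2\gamma}{M_2+1/\rho}-\gamma^2\Big),\ 1-\lambda\rho_{\min}(BB^T)\right)\in[0,1).
\]

\begin{remark}\label{rem:C}
In \cite{CLZ}, condition \eqref{eq:C} is written for $v\in\operatorname{dom}g^*$, but its Appendix A.2 applies it at a point that need not lie in that set. The two readings agree when $g^*$ is an indicator function, as in the examples of \cite{CLZ}. In general \eqref{eq:C} is the one required, since the theorem is false under the narrower reading (Appendix~\ref{app:C}).
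\end{remark}

Write $x_K(\theta)$ for the output of the inner loop started from $\theta$. The next lemma is all that we need to know about it.

\begin{lemma}\label{lem:pdfp}
For every $\theta\in\R^d$,
\[
|x_K(\theta)-\prox_{\rho U}(\theta)|^2\leqslant\eta^K\Big(|\theta-\prox_{\rho U}(\theta)|^2+\frac{\gamma^2C^2}{\lambda}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pdfp}.
\end{proof}

Put $q=\eta^K$ and $b=\gamma^2C^2/(\lambda\rho)$. For $\theta=x^*+\sqrt\rho\,x$, let $r(x)=(x_K(\theta)-\prox_{\rho U}(\theta))/\sqrt\rho$. The rescaled samples $X_n=(\theta_n-x^*)/\sqrt\rho$ then satisfy
\begin{equation}\label{eq:inexact}
X_0\sim\nu,\qquad X_{n+1}=S_h(X_n)+h\,r(X_n)+\sqrt{2h}\,\xi_n,\qquad |r|^2\leqslant q\big(|\nabla V|^2+b\big).
\end{equation}

\section{Convergence results}\label{sec:conv}

We split the sampling error into the effects of the inner loop, the step size and the initial law:
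\begin{equation}\label{eq:split}
\|\Law(X_N)-\mu\|_{\TV}\leqslant\|\Law(X_N)-\nu Q^N\|_{\TV}+\|\mu Q^N-\mu\|_{\TV}+\|\nu Q^N-\mu Q^N\|_{\TV}.
\end{equation}
The first term is a comparison of two products of Gaussian densities.

\begin{lemma}\label{lem:inner}
We have $\|\Law(X_N)-\nu Q^N\|_{\TV}\leqslant E_1:=\sqrt{q(d+2dT+bT)/8}$.
\end{lemma}
\begin{proof}
By \eqref{eq:V} and $h\leqslant1$, we have $|S_h(x)|^2\leqslant|x|^2-h|\nabla V(x)|^2$. Hence
$\E|Z_{n+1}|^2\leqslant\E|Z_n|^2-h\,\E|\nabla V(Z_n)|^2+2hd$, and summing over $n$ gives
\[
h\sum_{n=0}^{N-1}\E|\nabla V(Z_n)|^2\leqslant d+2dT .
\]
By \eqref{eq:exact} and \eqref{eq:inexact}, the log-density of $\Law(Z_0,\dots,Z_N)$ with respect to $\Law(X_0,\dots,X_N)$, evaluated at $(Z_0,\dots,Z_N)$, is
\[
\sum_{n=0}^{N-1}\frac{|\sqrt{2h}\,\xi_n-h\,r(Z_n)|^2-|\sqrt{2h}\,\xi_n|^2}{4h}.
\]
Its mean is $\frac h4\sum_n\E|r(Z_n)|^2\leqslant\frac q4(d+2dT+bT)$. Apply Pinsker's inequality and pass to the last coordinate.
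\end{proof}

The other two terms involve only the exact chain, and both follow from the next lemma. In view of \eqref{eq:tv}, we fix a Lipschitz function $\varphi$ with $|\varphi|\leqslant1$ and put
\[
\psi_n=Q^n\varphi,\qquad s_n=\frac{e^{2\kappa nh}-1}{\kappa}\geqslant2nh .
\]
Each $\psi_n$ is bounded and Lipschitz.

\begin{lemma}\label{lem:smooth}
For $n\geqslant0$ and $\tau>0$, the function $u=H_\tau\psi_n$ satisfies, at every point,
\begin{equation}\label{eq:smooth}
u^2+(s_n+\tau)|\nabla u|^2+\tau\Big(s_n+\frac\tau2\Big)\|\nabla^2u\|_F^2\leqslant1 .
\end{equation}
\end{lemma}
\begin{proof}
The random variables $1$, $\xi^i$, $\xi^i\xi^j$ $(i<j)$ and $((\xi^i)^2-1)/\sqrt2$, formed from the coordinates of $\xi$, are orthonormal. Let $w$ be bounded and measurable. Differentiating the Gaussian density shows that the corresponding coefficients of $w(x+\sqrt\tau\,\xi)$ are the values at $x$ of $H_\tau w$, $\sqrt\tau\,\partial_iH_\tau w$, $\tau\,\partial_{ij}H_\tau w$ and $\tau\,\partial_{ii}H_\tau w/\sqrt2$. Bessel's inequality therefore reads
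\[
(H_\tau w)^2+\tau|\nabla H_\tau w|^2+\frac{\tau^2}2\|\nabla^2H_\tau w\|_F^2\leqslant H_\tau(w^2).
\]
Take $w=\psi_n$. Then add $s_n$ times the same inequality for each $w=\partial_i\psi_n$, without its last left-hand term. This bounds the left side of \eqref{eq:smooth} by $H_\tau(\psi_n^2+s_n|\nabla\psi_n|^2)$.

It remains to show that $\psi_n^2+s_n|\nabla\psi_n|^2\leqslant1$. This holds for $n=0$, because $s_0=0$. If it holds for $n$, then so does \eqref{eq:smooth}, which we apply to $u=H_{2h}\psi_n$. Now $\psi_{n+1}=u\circ S_h$, the map $S_h$ is $e^{-\kappa h}$-Lipschitz, and $e^{-2\kappa h}s_{n+1}=s_n+(1-e^{-2\kappa h})/\kappa\leqslant s_n+2h$. Hence
\[
\psi_{n+1}^2+s_{n+1}|\nabla\psi_{n+1}|^2\leqslant\big(u^2+(s_n+2h)|\nabla u|^2\big)\circ S_h\leqslant1 .\qedhere
\]
\end{proof}

We first use the Hessian term of \eqref{eq:smooth}. When a step starts from $\mu$, the effects of the drift and of the noise cancel up to a single explicit term.

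\begin{lemma}\label{lem:bias}
We have $\|\mu Q^N-\mu\|_{\TV}\leqslant E_2:=\sqrt{dh(T+h/2)/8}$.
\end{lemma}
\begin{proof}
Fix $n$, and let $u_t=H_{2t}\psi_n$ and $J(t)=\mu(u_t\circ S_t)$. The function $J$ is continuous on $[0,h]$, with $J(0)=\mu(\psi_n)$ and $J(h)=\mu(\psi_{n+1})$. For $t>0$, the Lipschitz field $W=(\nabla u_t)\circ S_t$ has divergence $\tr[(\nabla^2u_t\circ S_t)(I-t\nabla^2V)]$. So \eqref{eq:ibp} gives
\begin{equation}\label{eq:defect}
J'(t)=\mu\big((\Delta u_t)\circ S_t-\langle\nabla V,W\rangle\big)
=t\,\mu\big(\tr[(\nabla^2u_t\circ S_t)\,\nabla^2V]\big).
\end{equation}
By \eqref{eq:V} and \eqref{eq:smooth}, $|J'(t)|\leqslant\sqrt d\,\sqrt{t/(4nh+2t)}$. Thus $|\mu(\psi_{n+1})-\mu(\psi_n)|$ is at most $h\sqrt{d/2}$ for $n=0$, and at most $h\sqrt d/(3\sqrt n)$ for $n\geqslant1$. By convexity,
\[
\sum_{n=1}^{N-1}n^{-1/2}\leqslant\int_{1/2}^{N-1/2}t^{-1/2}\,\mathrm dt=2\sqrt{N-\tfrac12}-\sqrt2 .
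\]
Summing over $n$ and applying the Cauchy--Schwarz inequality, with $\frac49+\frac1{18}=\frac12$, we get
\[
|\mu(\psi_N)-\mu(\varphi)|\leqslant h\sqrt d\,\Big(\tfrac23\sqrt{N-\tfrac12}+\tfrac{\sqrt2}6\Big)\leqslant h\sqrt{\tfrac d2\big(N+\tfrac12\big)}=2E_2 .\qedhere
\]
\end{proof}

The gradient term of \eqref{eq:smooth} controls the initial error. The computation is the same, along a path from $\nu$ to $\mu$.

\begin{lemma}\label{lem:mix}
We have
\[
\|\nu Q^N-\mu Q^N\|_{\TV}\leqslant E_3:=\min\left(1-\kappa^{d/2},\ \frac{1-\kappa}2\sqrt{\frac d{e^{2\kappa T}-1}}\right).
\]
\end{lemma}
\begin{proof}
We have $e^{-V}\geqslant e^{-|x|^2/2}$ and $\int e^{-V}\leqslant\kappa^{-d/2}\int e^{-|x|^2/2}$. Hence $\mu\geqslant\kappa^{d/2}\nu$, and so $\mu Q^N\geqslant\kappa^{d/2}\nu Q^N$. This gives the first bound.

For the second, let $u_t=H_{1-t^2}\psi_N$ and $J(t)=\mu(u_t(tx))$. The function $J$ is continuous on $[0,1]$, with $J(0)=\nu(\psi_N)$ and $J(1)=\mu(\psi_N)$. For $0<t<1$, put $W(x)=(\nabla u_t)(tx)$, so that $\Div W=t(\Delta u_t)(tx)$. By \eqref{eq:ibp},
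\[
J'(t)=\mu\big(\langle x,W\rangle-\Div W\big)=\mu\big(\langle x-\nabla V,W\rangle\big)=\mu(\langle p,W\rangle).
\]
Here $|W|\leqslant s_N^{-1/2}$ by \eqref{eq:smooth}, and $\mu(|p|)\leqslant(1-\kappa)\mu(|x|)\leqslant(1-\kappa)\sqrt{d/\kappa}$. Therefore $|J(1)-J(0)|\leqslant(1-\kappa)\sqrt{d/(\kappa s_N)}$, and \eqref{eq:tv} gives the second bound.
\end{proof}

We can now state the result. Inequality \eqref{eq:CLZ}, together with the last assertion, is Theorem 5.4 of \cite{CLZ}.

\begin{theorem}\label{thm}
Let $U$ be as in Section~\ref{sec:nonsmooth} and assume \eqref{eq:C}. Let $\theta_N$ be generated by Algorithm~\ref{alg} with $\delta\in(0,\rho]$, and let $l=N\delta$. Then
\begin{equation}\label{eq:new}
\|\Law(\theta_N)-\pi_\rho\|_{\TV}\leqslant E_1+E_2+E_3 .
\end{equation}
In particular,
\begin{equation}\label{eq:CLZ}
\|\Law(\theta_N)-\pi_\rho\|_{\TV}\leqslant\frac12\exp\Big(-\frac d4\log(\rho m_\rho)-\frac{lm_\rho}2\Big)+\sqrt\Gamma,
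\end{equation}
where
\begin{align*}
\Gamma={}&\frac{\lambda d(2\delta^2\rho^2+4l\delta^2\rho+3l\delta\rho^2)}{12\lambda\rho^4(1-\eta^K)}\\
&+\frac{\eta^K\big[\lambda d(2\delta^2\rho^2+3\rho^4+4l\delta^2\rho-3l\delta\rho^2+6l\rho^3)+l\gamma^2C^2(4\delta^2+3\rho^2)\big]}{12\lambda\rho^4(1-\eta^K)} .
\end{align*}
For fixed $\rho$, the error is smaller than any given $\epsilon>0$ for a suitable choice of $l$, $\delta$ and $K$.
\end{theorem}
\begin{proof}
Inserting Lemmas~\ref{lem:inner}, \ref{lem:bias} and~\ref{lem:mix} into \eqref{eq:split} gives \eqref{eq:new}. Appendix~\ref{app:thm} checks that $E_1+E_2\leqslant\sqrt\Gamma$ and that $E_3$ is at most the first term of \eqref{eq:CLZ}. For the last assertion, choose $l$ so that $E_3<\epsilon/3$. With $l$ fixed, choose $N$ so that $\delta=l/N\leqslant\rho$ and $E_2<\epsilon/3$. Since $\eta<1$, we have $E_1<\epsilon/3$ for large $K$.
\end{proof}

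The bound \eqref{eq:new} has no factor $1/(1-\eta^K)$. Also, $E_3\leqslant\epsilon$ as soon as $l\geqslant\log(1+d/(4\epsilon^2))/(2m_\rho)$, whereas the first term of \eqref{eq:CLZ} requires $l$ to grow linearly in $d$. For exact gradients, a logarithmic burn-in time was already known \cite{DM}.

\section{Conclusion}\label{sec:concl}

The total variation bound for ULA-PDFP can be proved from the Gaussian transition kernel alone. The inner solver enters only through the error bound in \eqref{eq:inexact}, so the proof applies to any deterministic solver that satisfies such a bound. The intermediate results of \cite{CLZ} on the moments of the approximate chain and on its continuous-time embedding are not needed, and we have not reproved them.

\appendix
\section{Proofs}\label{app}

\subsection{Lemma~\ref{lem:pdfp}}\label{app:pdfp}

\begin{proof}
Put $\phi=I-\gamma\nabla F_\theta$, $c=\gamma^2/\lambda$ and $M=I-\lambda BB^T$, so that $0\preceq M\preceq\eta I$. Let $\bar x=\prox_{\rho U}(\theta)$. By optimality, $\nabla F_\theta(\bar x)+B^T\bar v=0$ for some $\bar v\in\partial g(B\bar x)$. Then $B\bar x\in\partial g^*(\bar v)$, which means that $\bar v=\prox_{\frac\lambda\gamma g^*}(\bar v+\frac\lambda\gamma B\bar x)$. So $(\bar x,\bar v)$ is a fixed point of the inner loop, and $|\bar v|\leqslant C$.

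Let $w_k=v_k-\bar v$ and $a=\phi(x_k)-\phi(\bar x)$. Then $x_{k+1}-\bar x=a-\gamma B^Tw_{k+1}$, and firm nonexpansiveness gives $|w_{k+1}|^2\leqslant\langle w_{k+1},\frac\lambda\gamma Ba+Mw_k\rangle$. Hence
\begin{align*}
|x_{k+1}-\bar x|^2+c|w_{k+1}|^2
&=|a|^2-2\gamma\langle Ba,w_{k+1}\rangle+2c|w_{k+1}|^2-c\langle w_{k+1},Mw_{k+1}\rangle\\
&\leqslant|a|^2+2c\langle w_{k+1},Mw_k\rangle-c\langle w_{k+1},Mw_{k+1}\rangle\\
&\leqslant|a|^2+c\langle w_k,Mw_k\rangle\leqslant|a|^2+\eta c|w_k|^2 .
\end{align*}
The function $F_\theta$ has an $(M_2+1/\rho)$-Lipschitz gradient and is $(m+1/\rho)$-strongly convex. Therefore
\[
|a|^2\leqslant|x_k-\bar x|^2-\Big(\frac{2\gamma}{M_2+1/\rho}-\gamma^2\Big)|\nabla F_\theta(x_k)-\nabla F_\theta(\bar x)|^2\leqslant\eta|x_k-\bar x|^2 .
\]
Thus each iteration multiplies $|x_k-\bar x|^2+c|w_k|^2$ by at most $\eta$. At $k=0$ this quantity is at most $|\theta-\bar x|^2+cC^2$.
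\end{proof}

\subsection{Theorem~\ref{thm}}\label{app:thm}

\begin{proof}[Comparison of the constants]
Substituting $\delta=\rho h$, $l=\rho T$ and $\gamma^2C^2=\lambda\rho b$ gives
\begin{align*}
12\Gamma&=3dTh+\frac{2dh^2(1+2T)(1+q)+3q(d+2dT+bT)+4qbTh^2}{1-q}\\
&\geqslant3dTh+\tfrac32dh^2+3q(d+2dT+bT)=24(E_1^2+E_2^2)\geqslant12(E_1+E_2)^2 .
\end{align*}
Next put $y=e^{\kappa T}$ and $z=\kappa^{d/2}\in(0,1)$. The first term of \eqref{eq:CLZ} equals $1/(2\sqrt{yz})$, so we need $4yzE_3^2\leqslant1$. If $y\leqslant5/3$, the first entry of $E_3$ gives
\[
4yzE_3^2\leqslant\tfrac{20}3z(1-z)^2\leqslant\tfrac{20}3\cdot\tfrac4{27}<1 .
\]
If $y>5/3$, then $y\leqslant y^2-1$, and the second entry gives
\[
4yzE_3^2\leqslant zd(1-\kappa)\leqslant2z\log(1/z)\leqslant2/e<1 .\qedhere
\]
\end{proof}

\subsection{Remark~\ref{rem:C}}\label{app:C}

This example plays no part in the proof of Theorem~\ref{thm}. Take $d=d'=1$, $B=\rho=1$ and $\gamma=\lambda=\frac12$. For $R>0$, let $f(x)=\frac12(x-\frac32R)^2$ and $g(y)=R\max(y-R,0)$. Then $x^*=R$, $\eta=\kappa=\frac12$, and $g^*(v)=Rv$ on its domain $[0,R]$. The point $\prox_{g^*}(v)$ is the projection of $v-R$ onto $[0,R]$, so it vanishes on that domain. The narrower reading would thus allow $C=0$. We could then fix $\delta$, $N$ and $K$ so that the right side of \eqref{eq:CLZ} is below $\frac12$ for every $R$.

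For $|\theta-R|\leqslant R/2$, the inner loop gives $v_k=(1-2^{-k})(\theta-R/2)$ and $x_K(\theta)=R+2^{-K-1}(\theta-R/2)$. As $R\to\infty$, it follows by induction that $\theta_n/R\to t_n$ in probability, where $t_0=1$ and
\[
t_{n+1}=(1-\delta)t_n+\delta\big(1+2^{-K-1}(t_n-\tfrac12)\big)\in(1,\tfrac54].
\]
On the other hand, $\pi_\rho(|\theta-R|^2)\leqslant1/\kappa=2$. Hence $\|\Law(\theta_N)-\pi_\rho\|_{\TV}\to1$, and \eqref{eq:CLZ} fails with $C=0$.

\end{document}
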